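# The Cost of Rerooting in LP Relaxations of Binary Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary pairwise model on $n$ variables can be rooted in $n+1$ equivalent ways. The Sherali–Adams relaxation $\mathbb L_r$ may give a different bound on the MAP score at each root. We ask how many inequalities a single linear program needs in order to be at least as tight as $\mathbb L_r$ at each of $t$ given roots. The program may use arbitrary auxiliary variables and equations, but its constraints may not depend on the potentials.

For every fixed $r\ge2$ and every $t$, we determine the minimum up to a factor $1+o(1)$ as $n\to\infty$. For $r\neq3$, one root costs $4^r\binom nr/\binom{2r}{r}$ inequalities, any $t=o(n)$ roots cost $t$ times as much, and all roots together cost $(n+1)/(2r+1)$ times as much. For $r=3$, the cost is $\frac85\binom n3$ regardless of $t$. Hence, for $r\ge 2$, a universally rooted LP with $o(n^{r+1})$ inequalities that is at least as tight as $\mathbb L_r$ exists if and only if $r=3$.

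## 1 Introduction

Finding a most probable configuration of a discrete graphical model (MAP inference) is NP-hard, and linear programming relaxations are a standard way to bound its score. The best known are the Sherali–Adams relaxations $\mathbb L_r$ [17], which optimize over consistent distributions on sets of at most $r$ variables.

Weller [19] showed that a binary pairwise model can be *uprooted* to a symmetric model with one more variable, and then *rerooted* by clamping any variable. The resulting models are equivalent for exact inference, but a relaxation may be tight for one and loose for another. Rowland and Weller [16] extended this to higher-order potentials. They singled out $\mathbb L_3$ as the only level $r\ge2$ that is *universally rooted*, meaning that it performs equally well at every root.

At other levels, one must either guess a good root or solve one LP for each candidate. These LPs describe the same problem and overlap heavily, so one might hope to merge them into a program not much larger than any one of them. For $r=3$ this is possible. For other $r$, the result of [16] does not exclude it, since that result concerns the particular polytopes $\mathbb L_r$. We therefore ask:

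> *How large must an LP be in order to do as well as $\mathbb L_r$ at each of $t$ given roots?*

We answer this for pairwise models and fixed $r$, including the leading constant. Size is the number of inequalities, and the same constraints must serve for all potentials. Our contributions are as follows.

- In §3, we build relaxations from designs of clusters. They are smaller than the usual formulation of $\mathbb L_r$ and at least as tight.
- In §4, we show that for $r\ne3$ no LP is asymptotically smaller. The proof rests on a pairwise test model that forces the inequalities of any LP to behave like those of a cluster.
- In §5, we deduce the cost of any set of roots (Table 1). We also show that the special role of level 3 persists among all LP relaxations.

| $r$ | one root | $t=o(n)$ roots | all $n+1$ roots |
|---|---|---|---|
| 2 | $\frac83\binom n2$ | $\frac83\,t\binom n2$ | $\frac85\binom n3$ |
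| 3 | $\frac85\binom n3$ | $\frac85\binom n3$ | $\frac85\binom n3$ |
| 4 | $\frac{128}{35}\binom n4$ | $\frac{128}{35}\,t\binom n4$ | $\frac{128}{63}\binom n5$ |
| 5 | $\frac{256}{63}\binom n5$ | $\frac{256}{63}\,t\binom n5$ | $\frac{512}{231}\binom n6$ |

*Table 1: The least size, up to a factor $1+o(1)$, of an LP that is at least as tight as $\mathbb L_r$ on pairwise models at the given roots.*

### 1.1 Related work

That $\mathbb L_3$ does not depend on the root for pairwise models is due to Weller [19]. For $r\geq 4$, the examples of root dependence in [16] use potentials of order $r$ or $r-1$, whereas ours are pairwise. Tightening MAP relaxations with chosen clusters is a familiar technique [18].

Lower bounds for general LPs go back to Yannakakis [20]. The work closest to ours is that of Chan, Lee, Raghavendra and Steurer [3]. We use their model of LP relaxations and their idea of approximating slack functions by functions of few variables, then planting a small instance at random.

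For fixed degree, the sharpest form of their bound that we know is in [12, Theorem 1.1]; see also [13, §7]. It says that if a fixed function needs $d$ variables per term to be written as a sum of nonnegative terms, then certifying the nonnegativity of all its copies on $n$ variables takes $\Omega((n/\log n)^d)$ inequalities. Given a suitable pairwise instance, this determines the exponent for one root or for all roots. It leaves a polylogarithmic gap, so it cannot distinguish the cost of one root from that of two. Later work [8, 9, 14] gives exponential or weakly exponential lower bounds, but does not address leading constants at a fixed level. Additivity of LP size cannot be taken for granted, as it fails even for Cartesian products [11].

Our test model uses standard quadratization identities [2, 5, 7]. Like the unique disjointness matrix of [4], it has a positive value surrounded by zeros. Our upper bounds use the covering theorems of Rödl, Frankl and Pippenger [6, 15].

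## 2 Notation and preliminaries

Let $V=\{1,\dots,n\}$, $V^+=V\cup\{0\}$ and $N=n+1$. We write $\bar x$ for the configuration $x$ with every variable flipped, $\oplus$ for addition modulo 2, and $e_j$ for the configuration whose only 1 is at $j$. Throughout, $r\ge2$ is fixed, $m=r+1$, and $n$ is large. All $o(1)$ terms refer to $n\to\infty$.

A *score* is the score function of an uprooted pairwise model,
$$\theta(x)=c+\sum_{a<b}\theta_{ab}\,\mathbb 1[x_a=x_b],\qquad x\in\{0,1\}^{V^+}.$$
Since $\theta(x)=\theta(\bar x)$, for each $i\in V^+$ we may write $\theta$ in the *variables rooted at $i$*, namely $z_a=x_a\oplus x_i$ for $a\ne i$. This gives the rerooted model $M_i$. Scores are exactly the polynomials of degree at most 2 in these variables.

A point of $\mathbb L_r$ at root $i$ is a consistent family of distributions on the sets of at most $r$ variables of $M_i$. We write $\operatorname{val}^i_r(\theta)$ for the largest expected score over these points.

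**Definition 1 (LP relaxations).** An *LP relaxation of size $R$* consists of:

- a polyhedron $\mathcal P$, in any dimension, defined by $R$ inequalities and any number of equations;
- a point $\mu^x=\mu^{\bar x}\in\mathcal P$ for each configuration $x$;
- for each score $\theta$, an affine function $\hat\theta$ with $\hat\theta(\mu^x)=\theta(x)$ for all $x$.

Its value is $\operatorname{val}(\theta)=\sup_{\mathcal P}\hat\theta$. It *matches $\mathbb L_r$ at $i$* if $\operatorname{val}(\theta)\le\operatorname{val}_r^i(\theta)$ for every score $\theta$.

Let $T\subseteq V^+$ be a set of $t\geq 1$ roots. We write $\operatorname{size}_r(n,t)$ for the least size of an LP relaxation that matches $\mathbb L_r$ at every $i\in T$. By symmetry, this depends on $T$ only through $t$.

Call a score *$r$-local at $i$* if it is a sum of nonnegative functions, each depending on at most $r$ of the variables rooted at $i$. The next lemma is a standard consequence of Farkas' lemma [3, 20].

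**Lemma 2 (Certificates).** For any LP relaxation of size $R$, there are at most $R$ nonnegative functions $q_k$ on $\{0,1\}^{V^+}$, each of mean 1, with the following property. If the relaxation matches $\mathbb L_r$ at $i$, then every score that is $r$-local at $i$ and vanishes somewhere is a nonnegative combination of the $q_k$.

All proofs are in the Appendix.

## 3 Cluster relaxations

A distribution on $r$ variables of $M_i$ is the same as a flipping-invariant distribution on those variables together with $i$ [16, Theorem 17]. The relevant subsets of the uprooted model are therefore
$$\mathcal F=\{S\subseteq V^+:\ |S|=m,\ S\cap T\ne\emptyset\}.$$

**Definition 3 (Cluster relaxations).** A *cover* is a family $\mathcal B$ of subsets of $V^+$, called clusters, such that every $S\in\mathcal F$ lies in some cluster. Its *cluster relaxation* has a flipping-invariant distribution on $\{0,1\}^B$ for each $B\in\mathcal B$, and requires these to agree on intersections.

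The only inequalities say that probabilities are nonnegative, so the size is $\sum_{B\in\mathcal B}2^{|B|-1}$. For any $i\in T$, marginalizing a feasible point gives a point of $\mathbb L_r$ at root $i$ with the same expected score. Hence the cluster relaxation matches $\mathbb L_r$ at every root in $T$.

Let $\tau_r(n,t)$ be the least size of a fractional cover:
$$\tau_r(n,t)=\min\Big\{\sum_{B}\omega_B2^{|B|-1}\ :\ \omega\ge0,\ \sum_{B\supseteq S}\omega_B\ge1\ \ \forall S\in\mathcal F\Big\}.\tag{1}$$
Call weights $u:\mathcal F\to[0,\infty)$ *admissible* if
$$\sum_{S\in\mathcal F,\ S\subseteq B}u(S)\le2^{|B|-1}\qquad\forall B\subseteq V^+.\tag{2}$$
By LP duality, $\tau_r(n,t)$ is the largest total of admissible weights. By averaging, $u(S)$ may be taken to depend only on $|S\cap T|$, so $\tau_r(n,t)$ is the value of an explicit LP in $r+1$ unknowns.

A larger cluster costs more but covers more sets. The best trade-off is governed by
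$$\kappa_r=\min_{b\ge r}\frac{2^b}{\binom br}=\frac{4^r}{\binom{2r}r}.$$

**Proposition 4 (Fractional covers).** For $N\ge2m$,
$$\max\Big\{\frac{t}{2r+1}\binom nr,\ t\binom{N-t}r\Big\}\ \le\ \frac{\tau_r(n,t)}{\kappa_r}\ \le\ t\binom nr .$$
For $t=N$, we have $\tau_r(n,N)=\frac{N}{2r+1}\kappa_r\binom nr$.

**Proposition 5 (Rounding).** There is a cover whose cluster relaxation has size $(1+o(1))\tau_r(n,t)$, uniformly in $t$.

The usual formulation of $\mathbb L_r$ has $2^r\binom nr$ inequalities, while $\kappa_r$ grows only like $\sqrt{\pi r}$. For one root, the saving comes from using clusters of $2r$ variables besides the root, chosen so that they rarely share $r$ such variables.

## 4 A pairwise test model and the lower bound

We would like to show that each inequality of an arbitrary LP can account for at most about one unit of admissible weight.

For $r=2$ this is direct. The indicator of the event $x_S\in\{\sigma,\bar\sigma\}$ on a triple $S$ is itself a score. Any $q_k$ used to certify it must vanish outside that event, so a $q_k$ that serves many triples has small support.

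For larger $r$, the corresponding indicators are not pairwise, and the LP need not certify them. The following model replaces them.

**Lemma 6 (Test model).** Let $r\ge4$. There is a score $h$ on a finite set $U_0$, together with a subset $S_0=P_0\sqcup Q_0$ of $U_0$ and an element $i_0\in Q_0$, where $|P_0|=3$ and $|Q_0|=r-2$, such that:

1. $h$ is $r$-local at $i_0$;
2. $h(\mathbf 0)=1$, and $h(e_j)=0$ for every $j\in S_0$;
3. every configuration of $S_0$ that is nonconstant on $P_0$ or nonconstant on $Q_0$ extends to a zero of $h$.

Property 2 includes $j=i_0$. A function $q_k$ that contributes to $h(\mathbf 0)$ must therefore depend on all $r+1$ variables of $S_0$, including the root. This is what fails at $r=3$, where $Q_0$ would consist of the root alone. Property 3 forces such a $q_k$, if it essentially ignores $U_0\setminus S_0$, to nearly fix the relative values inside $P_0$ and inside $Q_0$.

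The next lemma makes "essentially ignores" precise. It is a version of the junta approximation of [3]. We write $\nu_U$ for the marginal of $\nu$ on $U$.

**Lemma 7 (Few variables matter).** Let $\nu$ be a distribution on $\{0,1\}^{V^+}$ with $\max_x\nu(x)=2^{\Delta-N}$. Let $K\ge1$ and $\varepsilon>0$. There is a set $J\subseteq V^+$ with $|J|\le2K\Delta/\varepsilon^2$ such that
$$|\nu_U(y)-\nu_U(y')|\le\varepsilon$$
whenever $|U|\le K$ and $y,y'\in\{0,1\}^U$ agree on $U\cap J$.

The test model does not tie $P_0$ to $Q_0$. An LP might exploit this with inequalities that fix relative values inside several separate groups of variables. We show that this gains nothing over a single cluster. For each $S\in\mathcal F$, fix a root $i(S)\in S\cap T$.

**Lemma 8 (Several groups are no better than one).** Let $r\ge4$ and let $u$ be admissible. Let $C_1,\dots,C_p\subseteq V^+$ be disjoint sets of size at least 2, and put $s=\sum_j(|C_j|-1)$. Let $\rho(S)$ be the fraction of triples $P\subseteq S\setminus\{i(S)\}$ for which each of $P$ and $S\setminus P$ lies inside one of the $C_j$. Then
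$$\sum_{S\in\mathcal F}u(S)\rho(S)\le2^s.$$

Fixing relative values inside the $C_j$ leaves a fraction $2^{-s}$ of all configurations. This cancels the bound of Lemma 8 exactly, which is the source of the sharp constant.

**Theorem 9.** For $r=2$ and for each fixed $r\ge4$, uniformly in $t$,
$$\operatorname{size}_r(n,t)\ge(1-o(1))\,\tau_r(n,t).$$
For $r=2$, the factor $1-o(1)$ may be omitted.

## 5 The cost of a set of roots

Propositions 4 and 5 and Theorem 9 together give our main result.

**Theorem 10.** Fix $r\ge2$ with $r\ne3$. Uniformly over $1\le t\le n+1$,
$$\operatorname{size}_r(n,t)=(1+o(1))\,\tau_r(n,t),$$
and cluster relaxations attain this size. In particular,
$$\operatorname{size}_r(n,t)=(1+o(1))\,\frac{4^r}{\binom{2r}r}\binom nr\times\begin{cases}t&\text{if }t=o(n),\\[4pt] \dfrac{n+1}{2r+1}&\text{if }t=n+1.\end{cases}$$

Thus merging the optimal programs for $o(n)$ roots saves asymptotically nothing. For any set of roots, merging saves at most a factor $2r+1+o(1)$. Level 3 behaves differently.

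**Theorem 11.** For every $t$,
$$\tfrac85\tbinom{n+1}3\ \le\ \operatorname{size}_3(n,t)\ \le\ (1+o(1))\,\tfrac85\tbinom{n+1}3 .$$
The lower bound is attained exactly when $n$ is a power of 4.

The constant $8/5$ equals $\kappa_3/2$. So even for a single root, level 3 costs half of what the formula of Theorem 10 would give.

Let $\theta^{(i)}$ denote $\theta$ with variables $0$ and $i$ exchanged, so that rooting $\theta^{(i)}$ at $0$ gives $M_i$. Call an LP relaxation *universally rooted* if $\operatorname{val}(\theta^{(i)})=\operatorname{val}(\theta)$ for all $\theta$ and $i$.

**Corollary 12.** Fix $r\ge2$. Universally rooted LP relaxations of size $o(n^{r+1})$ that match $\mathbb L_r$ at root $0$ exist if and only if $r=3$.

## 6 Conclusion

For binary pairwise models and fixed $r$, we have determined the asymptotic size of the smallest LP that is as tight as $\mathbb L_r$ at a given set of roots. At level 3, extra roots are free. At every other level $r\geq 2$, the size is proportional to the number of roots, within a factor $2r+1+o(1)$.

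The lower bounds use only models for which $\mathbb L_r$ is tight at some root in $T$. They therefore also apply to LPs that are merely required to be tight on such models. They are not bounds on running time, and they do not cover methods that choose constraints after seeing the potentials.

The cost is specific to linear constraints. Let $\chi_A(x)=(-1)^{\sum_{a\in A}x_a}$, and consider the span of the $\chi_A$ with $A\subseteq V^+$, $|A|\le r$ and $|A|\equiv r\pmod 2$. This space has dimension $\sum_{j\le r}\binom nj$ and does not refer to a root. At any root $i$, the indicator of a configuration of $r$ variables is the square of its element $\prod_a\frac12(\chi_{\{i\}}\pm\chi_{\{a\}})$. Hence the corresponding Lasserre relaxation [10] matches $\mathbb L_r$ at all roots with one semidefinite matrix of order $O(n^r)$.

Our test model has exponentially many variables in $r$, so the convergence we prove is slow for large $r$. We leave open whether Theorem 10 remains valid when $r$ grows with $n$, and what the cost of rerooting is on a prescribed sparse graph.

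---

# APPENDIX

The proofs are grouped by section:

- §7.1: certificates (§2);
- §7.2: cluster relaxations (§3);
- §7.3: the test model and the lower bound (§4);
- §7.4: the cost of a set of roots (§5).

## 7 Proofs

### 7.1 Proof for §2: Certificates

**Lemma 2 (Certificates).**

*Proof.* Let $q_k(x)$ be the slack of the $k$th inequality at $\mu^x$. Discard those that vanish identically, and scale the rest to have mean 1.

Suppose $h$ is $r$-local at $i$. Each of its summands has nonnegative expectation at every point of $\mathbb L_r$ at root $i$, so $\operatorname{val}(-h)\le\operatorname{val}^i_r(-h)\le0$. By Farkas' lemma, on $\mathcal P$ the negative of the objective for $-h$ equals a nonnegative constant plus a nonnegative combination of slacks. Evaluating at $\mu^x$ gives $h=\lambda_0+\sum_k\lambda_kq_k$ with all coefficients nonnegative. Since $h$ has a zero, $\lambda_0=0$. ∎

### 7.2 Proofs for §3: Cluster relaxations

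Increasing $b$ by one multiplies $\binom br2^{-b}$ by $\frac{b+1}{2(b+1-r)}$. The maximum is therefore attained at $b=2r-1$ and $b=2r$, which gives the formula for $\kappa_r$. It also follows from that formula that
$$\tfrac12\kappa_m=\tfrac{m}{2r+1}\,\kappa_r.\tag{3}$$

**Proposition 4 (Fractional covers).**

*Proof.* The constant weight $u=\kappa_m/2$ is admissible by the definition of $\kappa_m$. Counting pairs $(i,S)$ with $i\in S\cap T$ gives $|\mathcal F|\ge t\binom nr/m$. With (3), this proves the first lower bound.

Next let $u(S)=\kappa_r$ if $|S\cap T|=1$, and $u(S)=0$ otherwise. A cluster with $a$ roots and $b$ other variables contains total weight $\kappa_ra\binom br\le a2^b\le2^{a+b-1}$. So $u$ is admissible, which proves the second lower bound.

For the upper bound, for each $i\in T$ put weight $1/\binom{n-r}r$ on every set consisting of $i$ and $2r$ other variables. This covers every $S\ni i$, at cost $4^r\binom n{2r}/\binom{n-r}r=\kappa_r\binom nr$.

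For $t=N$, put weight $1/\binom{N-m}m$ on every set of size $2m$. The cost is $\frac12\kappa_m\binom Nm$, which equals the first lower bound by (3). ∎

We use the following covering theorem of Frankl–Rödl and Pippenger [6, 15].

> Fix $k\ge2$. Consider a sequence of $k$-uniform hypergraphs on $v\to\infty$ vertices. Suppose that, for some $D=D(v)>0$, every vertex lies in $(1+o(1))D$ edges and every two distinct vertices lie in $o(D)$ common edges, both uniformly. Then the vertices can be covered by $(1+o(1))v/k$ edges.

A special case is Rödl's theorem: for fixed $b>r$, the $r$-subsets of an $n$-set can be covered by $(1+o(1))\binom nr/\binom br$ sets of size $b$.

**Proposition 5 (Rounding).**

*Proof.* Suppose that for some $\delta>0$ there is a sequence of pairs $(n,t)$, with $n\to\infty$, for which every cover has size greater than $(1+\delta)\tau_r(n,t)$. Pass to a subsequence on which $t/N\to\alpha$.

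*Case 1: $\alpha=0$.* For each $i\in T$, cover the $r$-subsets of $V^+\setminus\{i\}$ by sets of size $2r$ using Rödl's theorem, and add $i$ to each set. The total size is $(1+o(1))t\kappa_r\binom nr$. By Proposition 4 this is $(1+o(1))\tau_r(n,t)$, a contradiction.

*Case 2: $\alpha>0$.* Now $\tau_r(n,t)=\Theta(N^m)$. Choose a rational $\beta\in(\alpha,1)$ close to $\alpha$, or $\beta=1$ if $\alpha=1$. Enlarge $T$ to have $\lceil\beta N\rceil$ elements. Each new member of $\mathcal F$ can serve as its own cluster, so (1) increases by at most $2^r(\beta-\alpha+o(1))N^m$. We work with the enlarged $T$.

Say that $S$ has *type* $j$ if $|S\cap T|=j$. For each type that occurs in $\mathcal F$, there are $(f_j+o(1))N^m$ sets of that type, where $f_j$ is a positive rational.

An optimal solution of (1) uses only clusters of size at most $2m$. Indeed, a cluster of size $b>2m$ and weight $\omega$ may be replaced by its $b$ subsets of size $b-1$, each with weight $\omega/(b-m)$. This preserves the constraints and multiplies its cost by $b/(2(b-m))<1$.

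Pass to a further subsequence on which the total weight of clusters with $a$ roots and $b$ other variables is $(\zeta_{ab}+o(1))N^m$, for each $a+b\le2m$. Summing the constraints of type $j$ gives
$$\sum_{a,b}\zeta_{ab}\binom aj\binom b{m-j}\ge f_j.\tag{4}$$

Take a large integer $\ell$ such that every $\ell f_j$ is an integer. Form a *template* of disjoint clusters, with $\lceil\ell\zeta_{ab}\rceil$ clusters of each kind $(a,b)$. By (4), for each $j$ we can mark exactly $\ell f_j$ sets of size $m$ and type $j$, each inside a cluster of the template.

Consider the injections of the template into $V^+$ that send roots to $T$ and other variables to $V^+\setminus T$. The images of the marked family are the edges of a hypergraph on $\mathcal F$, which is $k$-uniform with $k=\ell\sum_jf_j$. By symmetry, a uniformly random injection gives a uniformly random edge.

This edge contains a given $S\in\mathcal F$ with probability $(1+o(1))\ell N^{-m}$, whatever the type of $S$. It contains two given distinct sets with probability $O(N^{-m-1})$, since their union has at least $m+1$ elements. By the covering theorem, $(1+o(1))N^m/\ell$ copies of the template cover $\mathcal F$. Their clusters have total cost at most
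$$(1+o(1))\,N^m\sum_{a+b\le2m}\big(\zeta_{ab}+1/\ell\big)2^{a+b-1}.$$
For $\beta$ close enough to $\alpha$ and $\ell$ large enough, this is eventually less than $(1+\delta)\tau_r(n,t)$, a contradiction. ∎

### 7.3 Proofs for §4: A pairwise test model and the lower bound

**Lemma 6 (Test model).**

*Proof.* We define $h$ in the variables rooted at $i_0$. Let $z_1,\dots,z_r$ correspond to $S_0\setminus\{i_0\}$, with $P_0=\{1,2,3\}$. The indicator that $x$ is constant on each of $P_0$ and $Q_0$ is
$$\phi(z)=(1-z_1-z_2-z_3+z_1z_2+z_1z_3+z_2z_3)\prod_{j=4}^r(1-z_j).$$
It has degree $r-1$, and its nonzero coefficients are $\pm1$.

Form a list $\Psi$ of conjunctions, with repetitions allowed, from the monomials of $\phi$ of degree $d\ge3$:

- for a monomial $-z_{a_1}\cdots z_{a_d}$, include $z_{a_1}\cdots z_{a_d}$;
- for a monomial $+z_{a_1}\cdots z_{a_d}$, include $z_{a_1}\cdots z_{a_{l-1}}(1-z_{a_l})$ for $l=3,\dots,d$.

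In the second case, the conjunctions sum to $z_{a_1}z_{a_2}-z_{a_1}\cdots z_{a_d}$. Hence $\phi+\sum_{\psi\in\Psi}\psi$ has degree at most 2. Each $\psi$ has at most $r-1$ literals, of which at least two are unnegated and at most one is negated.

Let $d_\psi(z)$ be the number of false literals of $\psi$, which is an affine function. Introduce a new rooted variable $w_\psi$ for each entry of the list, and set
$$g_\psi=\psi+w_\psi(d_\psi-1),\qquad h=\phi+\sum_{\psi\in\Psi}g_\psi .$$
Then $h$ has degree at most 2, so it is a score on the set $U_0$ formed by $S_0$ and the new variables. Moreover,
$$g_\psi=\begin{cases}\psi&\text{if }w_\psi=0,\\ \max(d_\psi-1,0)&\text{if }w_\psi=1.\end{cases}\tag{5}$$

*Property 1.* The functions $\phi$ and $g_\psi$ are nonnegative, and each depends on at most $r$ rooted variables.

*Property 2.* Suppose $w=\mathbf 0$ and at most one $z_j$ equals 1. Then every $\psi$ vanishes, so $h=\phi$. This gives $h(\mathbf 0)=1$ and $h(e_j)=0$ for $j\in S_0\setminus\{i_0\}$. At $x=e_{i_0}$, all the rooted variables $z_j$ and $w_\psi$ equal 1. There $\phi=0$ because $r\ge4$, and $g_\psi=0$ by (5) because $d_\psi\le1$.

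*Property 3.* Given $z$, set $w_\psi=\psi(z)$. By (5), every $g_\psi$ vanishes, so $h=\phi(z)$. ∎

For example, when $r=4$ the test model is
$$h=1-\sum_{a\le4}z_a+\sum_{a<b\le4}z_az_b+\sum_{a<b\le3}w_{ab}(2-z_a-z_b-z_4).$$

**Lemma 7 (Few variables matter).**

*Proof.* Let $Z\sim\nu$, let $H$ denote entropy in bits, and put $d(A)=|A|-H(Z_A)$. Every value of $Z_A$ has probability at most $2^{\Delta-|A|}$, so $0\le d(A)\le\Delta$.

Start with $J=\emptyset$. While some $U$ with $|U|\le K$ has $d(J\cup U)>d(J)+\varepsilon^2/2$, add $U$ to $J$. This stops after at most $2\Delta/\varepsilon^2$ steps, giving the bound on $|J|$.

Now let $|U|\le K$. Let $\nu'$ be the product of $\nu_{U\cap J}$ and the uniform distribution on $\{0,1\}^{U\setminus J}$. Conditioning reduces entropy, so
$$\mathrm{KL}(\nu_U\,\|\,\nu')=|U\setminus J|-H(Z_{U\setminus J}\mid Z_{U\cap J})\le d(J\cup U)-d(J)\le\varepsilon^2/2 .$$
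Pinsker's inequality gives $\|\nu_U-\nu'\|_1\le\varepsilon$. The claim follows because $\nu'(y)=\nu'(y')$. ∎

**Lemma 8 (Several groups are no better than one).**

*Proof.* We may assume $p\ge1$. Put $\gamma_j=2^{|C_j|-1}\ge2$, so that $\prod_j\gamma_j=2^s$. Call $C_j$ *large* if $|C_j|\ge m$. In that case $\gamma_j\ge16$.

If $\rho(S)>0$, then either $S$ lies in one large $C_j$, or $S$ lies in some $C_j\cup C_l$ and meets both. In the second case, $P$ must be the part of $S$ that does not contain $i(S)$, so $\rho(S)\le1/\binom r3\le1/4$. Applying (2) to the sets $C_j$ and $C_j\cup C_l$ gives
$$\sum_Su(S)\rho(S)\le\sum_{C_j\text{ large}}\gamma_j+\frac14\sum_{j<l}2\gamma_j\gamma_l .$$

Divide by $2^s$. If there are $a\ge1$ large sets, the first term becomes at most
$$a\,16^{-(a-1)}2^{-(p-a)}=2^{1-p}\,a\,8^{1-a}\le2^{1-p}.$$
If there are none, it is zero. The second term becomes at most $\frac12\binom p22^{-(p-2)}=\binom p22^{1-p}$. Finally, $1+\binom p2\le2^{p-1}$, since the right side counts all even subsets of a $p$-set. ∎

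**Theorem 9.** For $r=2$ and for each fixed $r\geq 4$, $\operatorname{size}_r(n,t)\ge(1-o(1))\tau_r(n,t)$ uniformly in $t$, with no loss when $r=2$.

*Proof.* Take a relaxation of size $R$ that matches $\mathbb L_r$ at every root in $T$, and let $q_k$ be given by Lemma 2. Let $\nu^k=2^{-N}q_k$, which is a probability distribution, and define $\Delta_k\ge0$ by $\max q_k=2^{\Delta_k}$. Let $u$ be admissible with total $\tau=\tau_r(n,t)$. By (2), $u(S)\le2^r$ for all $S$. Let $X$ be uniform on $\{0,1\}^{V^+}$.

**Locked pairs.** Let $0\le\eta\le1/10$. Say that a pair $\{a,b\}$ is *locked* for $k$ if $x_a\oplus x_b$ takes one of its two values with $\nu^k$-probability at least $1-\eta$. The *groups* of $k$ are the connected components of size at least 2 in the graph of locked pairs.

Choose a spanning forest of this graph, with $s_k$ edges. Let $\Omega_k$ be the set of configurations in which every forest edge takes its likely value. Then
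$$\Pr(X\in\Omega_k)=2^{-s_k},\qquad \nu^k(\Omega_k^c)\le s_k\eta,\qquad s_k\le2\Delta_k.\tag{6}$$
For the last inequality, note that a configuration is determined by $N-s_k$ of its bits together with the parities of the forest edges. Under $\nu^k$, each such parity has entropy at most $1/2$. Hence $N-\Delta_k\le H(\nu^k)\le N-s_k/2$.

**Case 1: $r=2$.** Take $\eta=0$. For $S\in\mathcal F$ and $\sigma\in\{0,1\}^S$, the function $\mathbb 1[x_S\in\{\sigma,\bar\sigma\}]$ is a score that is 2-local at $i(S)$. By Lemma 2, it equals $\sum_k\lambda_k(S,\sigma)q_k$ with $\lambda_k\geq 0$.

Put $Y_k=\lambda_k(S,X_S)q_k(X)$, so that $\sum_kY_k=1$. If $Y_k>0$, then all pairs in $S$ are locked for $k$, and $X\in\Omega_k$. Applying (2) to the groups gives
$$\sum_Su(S)\,\mathbb EY_k\le2^{-s_k}\sum_{\text{groups }C}2^{|C|-1}\le1.$$
The last step holds because a sum of numbers that are each at least 2 is at most their product. Summing over $k$ gives $\tau\le R$.

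**Case 2: $r\ge4$.** Let $h$ be the test model, and put $K=|U_0|$ and $\Lambda=\max h$. Both depend only on $r$. Fix a small $\eta>0$ and put $\varepsilon=2^{-K}\eta$. Let $J_k$ be given by Lemma 7 for $\nu^k$.

For $S\in\mathcal F$, let $\pi:U_0\to V^+$ be a uniformly random injection with $\pi(S_0)=S$ and $\pi(i_0)=i(S)$, independent of $X$. Write $U,P,Q$ for the images of $U_0,P_0,Q_0$. For $\sigma\in\{0,1\}^U$, identify $U$ with $U_0$ through $\pi$ and define
$$h_{\pi,\sigma}(x)=h(x_U\oplus\sigma).$$
This score is $r$-local at $i(S)$ and has a zero. By Lemma 2, we may fix a representation $h_{\pi,\sigma}=\sum_k\lambda_kq_k$ with $\lambda_k=\lambda_k(\pi,\sigma)\ge0$. Taking means, and evaluating at a maximum of $q_k$, we get
$$\sum_k\lambda_k\le\Lambda,\qquad\lambda_k\le\Lambda2^{-\Delta_k}.\tag{7}$$
If $\lambda_k>0$, then $\nu^k_U$ gives no mass to any zero of $h_{\pi,\sigma}$.

Now take $\sigma=X_U$ and put $Y_k=\lambda_k(\pi,X_U)\,q_k(X)$. Since $h(\mathbf 0)=1$, we have $\sum_kY_k=1$. Writing $\mathbb E_S$ for expectation over $\pi$ and $X$,
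$$\tau=\sum_k\sum_{S\in\mathcal F}u(S)\,\mathbb E_SY_k.\tag{8}$$
We split each expectation according to $J_k\cap U$.

*(i) $S\not\subseteq J_k$.* Choose $j\in S\setminus J_k$. By property 2 of Lemma 6, $\sigma\oplus e_j$ is a zero of $h_{\pi,\sigma}$. So if $\lambda_k>0$, Lemma 7 gives $\nu^k_U(\sigma)\le\varepsilon$. Therefore
$$\mathbb E_S[Y_k\mid\pi,\sigma]=\lambda_k2^K\nu^k_U(\sigma)\le\eta\lambda_k.$$
By (7), these terms contribute at most $\Lambda\eta\tau$ to (8), summed over all $k$ and $S$.

*(ii) $S\subsetneq J_k\cap U$.* Fix $k$. At most $|J_k|^m$ sets $S$ lie in $J_k$. For each of them, $U\setminus S$ meets $J_k$ with probability at most $K|J_k|/(N-m)$. By (7), $\mathbb E_S[Y_k\mid\pi]\le\Lambda2^{-\Delta_k}$. The contribution of $k$ is thus at most
$$\frac{2^rK\Lambda}{N-m}\;2^{-\Delta_k}\Big(\frac{2K\Delta_k}{\varepsilon^2}\Big)^{m+1}\le\frac{c_1(r,\eta)}N,$$
since $2^{-\Delta}\Delta^{m+1}$ is bounded for $\Delta\ge0$.

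*(iii) $S=J_k\cap U$.* Fix $k$ and suppose $\lambda_k>0$. Let $y\in\{0,1\}^U$ be such that $y\oplus\sigma$ is nonconstant on $P$ or on $Q$. By property 3, some zero of $h_{\pi,\sigma}$ agrees with $y$ on $S$. Lemma 7 then gives $\nu^k_U(y)\le\varepsilon$. All such $y$ together have probability at most $2^K\varepsilon=\eta$, so every pair inside $P$ and every pair inside $Q$ is locked for $k$.

As $|P|,|Q|\ge2$, each of $P$ and $Q$ therefore lies in a group of $k$. This last event depends only on $\pi$. Its probability is the quantity $\rho(S)$ of Lemma 8 for the groups of $k$, which we denote by $\rho_k(S)$.

From $Y_k\le1$ and (7), we also have
$$Y_k\le\mathbb 1[X\in\Omega_k]+\Lambda2^{-\Delta_k}q_k(X)\,\mathbb 1[X\notin\Omega_k].$$
The right side is independent of $\pi$. By (6), its mean is at most $2^{-s_k}+\Lambda2^{-\Delta_k}s_k\eta$. So the contribution of $k$ is at most
$$\big(2^{-s_k}+\Lambda2^{-\Delta_k}s_k\eta\big)\sum_Su(S)\rho_k(S).$$

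By Lemma 8, the sum is at most $2^{s_k}$. It is also at most $2^r(2s_k)^m$, because the groups contain at most $2s_k$ variables in total. Use the first bound for the first term and the second bound for the second term. With $s_k\le2\Delta_k$, the contribution is at most
$$1+2^r\Lambda\eta\;2^{-\Delta_k}(4\Delta_k)^{m+1}\le1+c_2(r)\eta.$$

Substituting (i)–(iii) into (8) gives
$$(1-\Lambda\eta)\,\tau\le R\Big(1+c_2(r)\eta+\frac{c_1(r,\eta)}N\Big).$$
No constant depends on $T$ or on the relaxation. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

### 7.4 Proofs for §5: The cost of a set of roots

**Theorem 10.** For fixed $r\geq 2$ with $r\ne3$, $\operatorname{size}_r(n,t)=(1+o(1))\tau_r(n,t)$.

*Proof.* The upper bound is Proposition 5 and the lower bound is Theorem 9. The explicit formulas follow from Proposition 4. ∎

**Theorem 11.** For every $t$, $\frac85\binom N3\le\operatorname{size}_3(n,t)\le(1+o(1))\frac85\binom N3$, with equality on the left when $n$ is a power of 4.

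*Proof.* For every triple $S\subseteq V^+$, the score $\mathbb 1[x_S\in\{\sigma,\bar\sigma\}]$ is 3-local at every root. Case 1 of the proof of Theorem 9 therefore applies to the family of all triples, with the admissible weight $u=\kappa_3/2=8/5$. This gives the lower bound.

For the upper bound, cover all triples by clusters of size 5, each of which costs 16 inequalities. By Rödl's theorem, $(1+o(1))\binom N3/10$ clusters suffice. When $n$ is a power of 4, exactly $\binom N3/10$ suffice, by the classical Steiner system $S(3,5,n+1)$ formed by the $\mathbb F_4$-sublines of the projective line over $\mathbb F_n$.

It remains to see that a cluster relaxation covering all triples matches $\mathbb L_3$ at any root $i$. This is the known fact that triangle inequalities describe the cut polytope on four points [1, 19]; we include the short argument.

The triples containing $i$ give consistent distributions on pairs of rooted variables. Fix $a,b,c\ne i$, and choose a real function $p$ on $\{0,1\}^{\{a,b,c\}}$ with these pair marginals. Let $z$ have even weight and $z'$ odd weight. Then they are either adjacent or complementary.

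- If they are adjacent, $p(z)+p(z')$ is a pair marginal, so it is nonnegative.
- If they are complementary, $p(z)+p(z')$ is the $p$-expectation of $\mathbb 1[x_{\{a,b,c\}}\in\{z,\bar z\}]$. This function is a score on $\{a,b,c\}$, so its expectation is determined by the pair marginals. It therefore equals a probability under the distribution on the triple $\{a,b,c\}$, and is nonnegative.

Thus the minimum of $p$ on even configurations and its minimum on odd configurations have nonnegative sum. Adding a suitable multiple of $(-1)^{z_a+z_b+z_c}$ makes $p$ nonnegative without changing its pair marginals. Doing this for every triple gives a point of $\mathbb L_3$ at root $i$ with the same expected score. ∎

**Corollary 12.** For fixed $r\geq 2$, universally rooted LP relaxations of size $o(n^{r+1})$ matching $\mathbb L_r$ at root $0$ exist if and only if $r=3$.

*Proof.* If a universally rooted relaxation matches $\mathbb L_r$ at $0$, then for every $i$,
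$$\operatorname{val}(\theta)=\operatorname{val}(\theta^{(i)})\le\operatorname{val}^0_r(\theta^{(i)})=\operatorname{val}^i_r(\theta).$$
So it matches $\mathbb L_r$ at all roots. For $r\ne3$, Theorem 10 shows that its size is $\Omega(n^{r+1})$.

For $r=3$, take the cluster relaxation whose clusters are all the triples. It is universally rooted by symmetry, matches $\mathbb L_3$ by the previous proof, and has size $4\binom N3$. ∎
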